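# CONNECTEDNESS AND STABILITY IN CONVEX VECTOR OPTIMIZATION VIA NONCONVEX IMPROVEMENT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the improvement sets $E$, not assumed convex, for which every convex vector optimization problem has a nonempty connected set of Benson weakly efficient solutions. Feasible sets are compact, and objectives are continuous with values in a Banach space ordered by a solid cone $K$. The property holds exactly when the interior $U$ of the co-radiant hull of $E$ obeys a cancellation law: $sQ\subset Q+U$ implies $0\in Q+U$, for every polytope $Q$ and $0<s<1$. The solution sets are then $R_\delta$-sets. The property follows from lower semicontinuity of the solution mappings of all parametric convex problems. For co-radiant $E$, it is equivalent to their continuity for all translates $k+E$, $k\in\operatorname{int}K$. We decide it for cones, for threshold voting rules and for all improvement sets in the plane. For a family of nontransitive sets attached to norms in finite dimension at least three, it holds exactly for inner product norms.

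**Keywords.** Benson weakly efficient solution; Cancellation law; Connectedness; Co-radiant set; Improvement set.

**2020 Mathematics Subject Classification.** 90C29, 90C31, 49K40.

## 1. INTRODUCTION

Improvement sets were introduced by Chicco et al. [2] and extended to ordered linear spaces by Gutiérrez et al. [3]. Together with co-radiant sets [4], they give a common description of exact and approximate efficiency, including efficiency of Benson type [5]. An improvement set need not be convex, and the dominance relation it defines need not be transitive. Natural rules such as "the total gain is positive and some criterion gains more than one unit" are of this kind.

Two properties of solution sets have received much attention. The first is connectedness. For ordering cones, it was studied by Naccache [6], Warburton [7] and Helbig [8], and contractibility was studied by Luc [9]. For improvement sets, we refer to Liang et al. [10] and Han [11]. The second property is stability; see [12, 13, 14, 15] and, recently, [16]. In particular, Anh, Duoc and Thuy [1, Theorem 4.4] proved continuity of the Benson weakly efficient solution mapping for the improvement sets $k+K$, $k\in\operatorname{int}K$, under an arcwise quasiconvexity condition. They also considered convex co-radiant sets, and pointed out that bilevel models call for connectedness in place of convexity [1, Remark 4.1].

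These works give sufficient conditions. We know of no characterization of the improvement sets for which convex problems have connected solution sets, and of no result deducing this property from stability. Some condition is needed: under the rule quoted above, a linear problem on a triangle can have a vertex and the opposite side as its solution set (Example 3.1).

Motivated by [1], we ask *which improvement sets give connected solution sets, and which co-radiant sets can replace $K$ in the translates $k+K$ without loss of continuity.* For co-radiant sets, the two questions turn out to have the same answer. In Section 3, we characterize connectedness by a cancellation law, and show that connectedness for all linear problems forces the solution sets of all convex problems to be $R_\delta$-sets. In Section 4, we prove the equivalence with stability. In Section 5, we decide the law in several concrete cases. Convex improvement sets and improvement sets contained in $K$ always have the connectedness property, but so do sets for which linear scalarization misses almost all solutions.

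The cancellation law is related to that of Rådström [17] and its conic versions [18]. Here it is a condition on a nonconvex set, and it may fail. Our tools are the Gerstewitz function [19], sup-convolution [20], and the device of moving an approximate solution along a segment, as in [21].

## 2. PRELIMINARIES

Let $\mathbb Y\ne\{0\}$ be a real Banach space, and let $K\subset\mathbb Y$ be a pointed closed convex cone with nonempty interior. We write $y\le y'$ if $y'-y\in K$. A polytope is the convex hull of a nonempty finite set.

**Definition 2.1.** [3, 4] A nonempty set $E\subset\mathbb Y$ is an *improvement set* if $0\notin E$ and $E+K=E$. It is *co-radiant* if $\beta E\subset E$ for all $\beta\ge1$. Its *co-radiant hull* is $\widehat E:=\bigcup_{\beta\ge1}\beta E$.

Let $A$ be a nonempty compact subset of a normed space, and let $f:A\to\mathbb Y$ be continuous. These assumptions are in force throughout. We consider the problem
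$$\text{(VOP)}\qquad \min\ f(x)\quad\text{subject to}\quad x\in A.$$
Following [1], $x\in A$ is a *Benson weakly efficient solution* if
$$\operatorname{cl}\operatorname{cone}(f(A)-f(x)+E)\cap(-\operatorname{int}K)=\emptyset.$$
The set $-\operatorname{int}K$ is open, invariant under positive multiples, and does not contain $0$. Hence the closure and the cone hull may be dropped. Since $E+\operatorname{int}K=\operatorname{int}E$ (see [5]), the solution set is
$$S_E(A,f)=\{x\in A: f(x)\notin f(A)+\operatorname{int}E\}.$$
The set $\operatorname{int}E$ is an improvement set with the same solutions, and its co-radiant hull is $\operatorname{int}\widehat E$. **From now on, all improvement sets are therefore assumed open.**

In a parametric problem, $P$ is a metric space, $f:A\times P\to\mathbb Y$ is continuous, and $S_E(p):=S_E(A,f(\cdot,p))$. The mapping $S_E$ has a closed graph, so it is upper semicontinuous with compact values. It is continuous if it is also lower semicontinuous.

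**Definition 2.2.**

(a) (VOP) is *convex* if $A$ is convex and $f((1-s)x+sz)\le(1-s)f(x)+sf(z)$ for all $x,z\in A$ and $s\in[0,1]$.

(b) (VOP) is *linear* if $A$ is a simplex of any finite dimension and $f$ is affine. A *linear family* is a parametric problem $f(x,p)=f_0(x)+pf_1(x)$ on such a simplex, with $f_0,f_1$ affine and $P$ a compact interval.

(c) [1] The map $f$ is *naturally arcwise connected $K$-quasiconvex* if any $x_0,x_1\in A$ are joined by a continuous path $\Gamma:[0,1]\to A$ such that, for each $t\in(0,1)$, some $s\in(0,1)$ satisfies $f(\Gamma(t))\le(1-s)f(x_0)+sf(x_1)$.

In (c), we exclude $t=0,1$, since including them would force $f$ to be constant. Convex problems satisfy (c). We shall use the standard fact that an upper semicontinuous mapping with nonempty connected values maps connected sets onto connected sets.

**Lemma 2.1.** *Let $f$ be naturally arcwise connected $K$-quasiconvex. Then,*

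(a) *$f(A)+K$ is convex, and each nonempty set $\{x\in A:f(x)\le y\}$ is connected;*

(b) *for $x_0,x_1\in A$, a neighborhood $N$ of $x_0$, and all sufficiently small $s>0$, some $x\in N$ satisfies $f(x)\le(1-s)f(x_0)+sf(x_1)$;*

(c) *$S_E(A,f)=S_{\widehat E}(A,f)$ for every improvement set $E$.*

*Proof.* Take $\Gamma$ as in Definition 2.2(c), and put
$$I(t):=\{s\in[0,1]:f(\Gamma(t))\le(1-s)f(x_0)+sf(x_1)\}.$$
These sets are nonempty intervals, $I$ has a closed graph, $0\in I(0)$, and $1\in I(1)$. Thus $\bigcup_{t\le\tau}I(t)$ is an interval containing $0$. It contains a positive number if $\tau>0$, and it equals $[0,1]$ if $\tau=1$. This proves (b) and the convexity in (a). If $f(x_0),f(x_1)\le y$, then $f\le y$ along $\Gamma$, which completes (a).

For (c), let $f(x)=f(z)+\beta e$ with $z\in A$, $e\in E$ and $\beta\ge1$. Then
$$f(x)-e=(1-\beta^{-1})f(x)+\beta^{-1}f(z)\in f(A)+K,$$
so $f(x)\in f(A)+E$. The other inclusion is clear. □

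We now introduce the main notion of the paper.

**Definition 2.3.** An improvement set $E$ is *completely co-radiant* if, for every polytope $Q$ and every $s\in(0,1)$,
$$sQ\subset Q+E\quad\Longrightarrow\quad 0\in Q+E. \tag{2.1}$$

For singletons $Q$, this says precisely that $E$ is co-radiant. Putting $B=-Q$ gives an equivalent form: for every polytope $B$ and every $s\in(0,1)$,
$$B\cap E=\emptyset\quad\Longrightarrow\quad (B-sb)\cap E=\emptyset\ \text{ for some } b\in B. \tag{2.2}$$

**Lemma 2.2.** *If $E$ is completely co-radiant, then (2.1) holds for every nonempty compact convex set $Q$. Positive multiples and increasing unions of completely co-radiant sets are completely co-radiant.*

*Proof.* If $sQ\subset Q+E$, then finitely many open sets $q_i+E$, $q_i\in Q$, cover $sQ$. Apply (2.1) to $\operatorname{conv}\{q_i\}$. Likewise, if $E=\bigcup_jE_j$ is an increasing union, then $sQ\subset Q+E$ implies $sQ\subset Q+E_j$ for some $j$. The claim on multiples follows by rescaling $Q$. □

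Fix $k\in\operatorname{int}K$. Multiplying the norm by a constant, we may assume that $-\|y\|k\le y\le\|y\|k$ for all $y$. For an improvement set $E$ and a nonempty compact set $Q$, define
$$\theta(y):=\sup\{t\in\mathbb R:y-tk\in E\},\qquad \varphi_Q(y):=\max_{q\in Q}\theta(y-q).$$
The function $\theta$ is finite because $E\neq\emptyset$ and $E\cap(-K)=\emptyset$. Both functions are nondecreasing for $\le$ and increase by $t$ when $tk$ is added to the argument. Hence they are $1$-Lipschitz. Moreover, $\varphi_Q(y)>t$ if and only if $y\in Q+tk+E$. For a parametric problem, the function
$$G(x,p):=\varphi_{f(A,p)}(f(x,p))$$
is continuous, and
$$S_{tk+E}(p)=\{x\in A:G(x,p)\le t\},\qquad t\ge0. \tag{2.3}$$

**Lemma 2.3.** *Let $E$ be completely co-radiant, and let $Q$ be nonempty, compact and convex. For every $y\in\mathbb Y$ and $s\in[0,1)$, there is $q\in Q$ with*
$$\varphi_Q((1-s)y+sq)\le(1-s)\varphi_Q(y).$$

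*Proof.* Assume $s>0$, and put $t=\varphi_Q(y)$ and $y'=y-tk$. Then $0\notin(Q-y')+E$. By Lemma 2.2, some $q\in Q$ satisfies $s(q-y')\notin(Q-y')+E$. This means that $(1-s)y+sq\notin Q+(1-s)tk+E$. □

## 3. CONNECTEDNESS OF SOLUTION SETS VIA IMPROVEMENT SETS

The points $q$ provided by Lemma 2.3 need not form a convex set, so the usual selection theorems do not apply. The key observation is that a sup-convolution of $\varphi_Q$ is again of the form $\varphi_{Q'}$ with $Q'$ convex. Thus the cancellation law survives regularization, and after regularization small steps can be averaged.

Let $\Delta:=\{\nu\in\mathbb R^n_+:\sum_i\nu_i=1\}$, and let $|\cdot|$ be the Euclidean norm.

**Lemma 3.1.** *Let $E$ be completely co-radiant, and let $Z$ be a compact metric space. Let $T_z:\mathbb R^n\to\mathbb Y$ be linear maps depending continuously on $z\in Z$, and put*
$$\Phi(z,\alpha):=\varphi_{T_z\Delta}(T_z\alpha).$$
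*For every continuous $s:Z\to[0,1)$ and every $\eta>0$, there is a continuous $\alpha:Z\to\mathbb R^n$ such that*
$$\alpha(z)\in s(z)\Delta,\qquad \Phi(z,\alpha(z))\le(1-s(z))\Phi(z,0)+\eta .$$

*Proof.* Let $M>0$ bound the norms of the maps $T_z$, so that $\Phi(z,\cdot)$ is $M$-Lipschitz. Put $\delta=\eta/4$ and $\lambda=M^2/\delta$, and define
$$\Psi(z,\alpha):=\max_{v\in\mathbb R^n}\{\Phi(z,\alpha-v)-\lambda|v|^2\}.$$
The maximum may be restricted to $|v|\le M/\lambda$. Hence $\Psi$ is continuous, $M$-Lipschitz in $\alpha$, and $\Phi\le\Psi\le\Phi+\delta$. Substituting $v'=\alpha-v$ shows that $\Psi(z,\cdot)+\lambda|\cdot|^2$ is a supremum of affine functions, and so it is convex. Furthermore,
$$\Psi(z,\alpha)=\varphi_{Q_z}(T_z\alpha),\qquad Q_z:=\{T_z(\nu+v)+\tau k:\nu\in\Delta,\ \lambda|v|^2\le\tau\le\delta\},$$
and $Q_z$ is compact and convex.

Let $h\in[0,1)$. Lemma 2.3, applied to $Q_z$, gives $\nu\in\Delta$, $|v|\le M/\lambda$ and $\tau\ge0$ such that
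$$\Psi(z,(1-h)\alpha+h\nu+hv)+h\tau\le(1-h)\Psi(z,\alpha).$$
By the Lipschitz property,
$$\Psi(z,(1-h)\alpha+h\nu)\le(1-h)\Psi(z,\alpha)+h\delta. \tag{3.1}$$

Choose an integer $N$ so large that $h=h(z):=1-(1-s(z))^{1/N}$ satisfies $\lambda h\le\delta$ on $Z$. Put $\Omega:=Z\times\operatorname{conv}(\Delta\cup\{0\})$. By (3.1), the open sets
$$O_\nu:=\{(z,\alpha)\in\Omega:\Psi(z,(1-h)\alpha+h\nu)<(1-h)\Psi(z,\alpha)+h\delta+\delta/N\},\quad\nu\in\Delta,$$
cover $\Omega$. Take a partition of unity $(\rho_i)$ subordinate to a finite subcover $(O_{\nu^i})$, and set $\bar\nu:=\sum_i\rho_i\nu^i:\Omega\to\Delta$. The convexity of $\Psi(z,\cdot)+\lambda|\cdot|^2$ yields
$$\Psi(z,(1-h)\alpha+h\bar\nu)\le\sum_i\rho_i\Psi(z,(1-h)\alpha+h\nu^i)+\lambda h^2\Big(\sum_i\rho_i|\nu^i|^2-|\bar\nu|^2\Big).$$
The last term is at most $\lambda h^2\le h\delta$. Therefore,
$$\Psi(z,(1-h)\alpha+h\bar\nu(z,\alpha))\le(1-h)\Psi(z,\alpha)+2h\delta+\delta/N. \tag{3.2}$$

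Define $\alpha_0(z):=0$ and $\alpha_{j+1}(z):=(1-h)\alpha_j(z)+h\bar\nu(z,\alpha_j(z))$. These maps are continuous, and $\alpha_j(z)\in(1-(1-h)^j)\Delta$. In particular, $\alpha_N(z)\in s(z)\Delta$. Iterating (3.2) and using $h\sum_{j<N}(1-h)^j\le1$, we obtain
$$\Phi(z,\alpha_N(z))\le(1-s(z))\Psi(z,0)+3\delta\le(1-s(z))\Phi(z,0)+4\delta .$$
Thus $\alpha=\alpha_N$ has the required properties. □

**Theorem 3.1.** *Assume that*

(i) *$E$ is completely co-radiant and $k\in\operatorname{int}K$;*

(ii) *$A$ is compact and convex, and $P$ is compact;*

(iii) *$f$ is continuous, and the problem $(A,f(\cdot,p))$ is convex for each $p\in P$.*

*Then, there is a continuous map $r:A\times P\to A$ such that $r(\cdot,p)$ is a retraction of $A$ onto $S_{k+E}(p)$ for every $p\in P$. In particular, these sets are nonempty and contractible.*

*Proof.* Let $\eta>0$. By uniform continuity, there are $z_1,\dots,z_n\in A$ such that the points $f(z_i,p)$ form an $\eta/2$-net of $f(A,p)$ for every $p$. Their convex hull $Q_p$ lies in $f(A,p)+K$. Hence
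$$\varphi_{Q_p}\le\varphi_{f(A,p)}\le\varphi_{Q_p}+\eta/2. \tag{3.3}$$
Apply Lemma 3.1, with error $\eta/2$, to
$$Z=A\times P,\qquad T_{(x,p)}\alpha=\sum_i\alpha_i\big(f(z_i,p)-f(x,p)\big),\qquad s(x,p)=1-\frac1{\max\{G(x,p),1\}}.$$
Here $\Phi((x,p),\alpha)=\varphi_{Q_p}(f(x,p)+T_{(x,p)}\alpha)$. With the resulting map $\alpha$, define
$$R_\eta(x,p):=(1-s(x,p))x+\sum_i\alpha_i(x,p)z_i\in A.$$
By convexity, $f(R_\eta(x,p),p)\le f(x,p)+T_{(x,p)}\alpha(x,p)$. Together with (3.3), this gives
$$G(R_\eta(x,p),p)\le(1-s(x,p))G(x,p)+\eta\le1+\eta.$$
We also have
$$\|R_\eta(x,p)-x\|\le s(x,p)\operatorname{diam}A\le\max\{G(x,p)-1,0\}\operatorname{diam}A.$$

Set $r_0(x,p):=x$ and $r_j(x,p):=R_{2^{-j}}(r_{j-1}(x,p),p)$. For $j\ge1$, we have $G(r_j(x,p),p)\le1+2^{-j}$, and hence $\|r_{j+1}-r_j\|\le2^{-j}\operatorname{diam}A$. So $r_j$ converges uniformly to a continuous map $r:A\times P\to A$. It satisfies $G(r(x,p),p)\le1$, and $r(x,p)=x$ whenever $G(x,p)\le1$. The conclusion follows from (2.3). □

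The next lemma supplies the test problem for the converse statements. We write $\sigma(x):=\sum_ix_i$.

**Lemma 3.2.** *Let $E$ be a co-radiant improvement set for which (2.1) fails with some $s$ and $Q=\operatorname{conv}\{q_1,\dots,q_n\}$. Put*
$$A:=\{x\in\mathbb R^n_+:\sigma(x)\le1\},\qquad f(x,p):=\sum_ix_iq_i+p(1-\sigma(x))k,\quad p\ge0.$$
*Then, $0\in S_E(0)$, and no set $S_E(p)$ contains a point with $\sigma(x)=s$.*

*Proof.* If $0\notin S_E(0)$, then $-\tau q\in E$ for some $q\in Q$ and $\tau\in[0,1]$. Since $0\notin E$, we have $\tau>0$. Co-radiance gives $-q\in E$, contrary to $0\notin Q+E$. If $\sigma(x)=s$, then $f(x,p)\in sQ+K\subset Q+E$, and $Q\subset f(A,p)$. □

An *$R_\delta$-set* is the intersection of a decreasing sequence of nonempty compact absolute retracts. Such sets are nonempty, connected and Čech acyclic, and every retract of a compact convex subset of a normed space is an absolute retract; see [22].

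**Theorem 3.2.** *For an improvement set $E$, the following statements are equivalent:*

(a) *$\widehat E$ is completely co-radiant;*

(b) *$S_E(A,f)$ is an $R_\delta$-set for every convex problem;*

(c) *$S_E(A,f)$ is nonempty and connected whenever $f$ is naturally arcwise connected $K$-quasiconvex;*

(d) *$S_E(A,f)$ is nonempty and connected for every linear problem.*

*They imply that $0\notin\operatorname{conv}E$.*

*Proof.* By Lemma 2.1(c), we may assume that $E=\widehat E$.

(a)⇒(b). By (2.3), $S_E(A,f)$ is the decreasing intersection of the sets $S_{k/j+E}(A,f)$, $j\in\mathbb N$. Each of them is a retract of $A$ by Theorem 3.1.

(b)⇒(c). The set $D:=\operatorname{cl}\operatorname{conv}f(A)$ is compact. By Lemma 2.1(a), $f(A)\subset D\subset f(A)+K$, so $D+E=f(A)+E$. Consequently,
$$S_E(A,f)=\bigcup_{y\in S_E(D,\mathrm{id})}\{x\in A:f(x)\le y\}.$$
The index set is nonempty and connected by (b). The mapping $y\mapsto\{x\in A:f(x)\le y\}$ has a closed graph and nonempty connected values on $D$. This proves (c), and (c)⇒(d) is clear.

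(d)⇒(a). Suppose first that $0=\sum_{i=1}^n\lambda_iu_i$ with $\lambda\in\Delta$ and $u_i\in E$. Consider $f(x)=\sum_ix_iu_i$ on $A=n\Delta$. Every $x\in A$ has a coordinate $x_i\ge1$. If $e_i$ denotes the $i$th unit vector, then $z:=x-e_i+\lambda\in A$ and $f(x)=f(z)+u_i$. So this problem has no solution, contrary to (d).

Thus $0\notin\operatorname{conv}E$, and some $\ell\in\mathbb Y^*$ is positive on $E$. Every minimizer of $\ell\circ f$ on $A$ is then a solution, for any problem.

Suppose that (2.1) fails, and take the problem of Lemma 3.2 with $p=0$. Choose $i$ with $\ell(q_i)=\min_Q\ell$. From $sq_i\in Q+E$, we get $s\ell(q_i)>\ell(q_i)$, so $\ell(q_i)<0$. Hence $e_i$ minimizes $\ell\circ f(\cdot,0)$ on $A$. The solution set contains $0$ and $e_i$ but misses the hyperplane $\sigma=s$. It is disconnected, contrary to (d). □

We say that $E$ has the *connectedness property* if it satisfies the conditions of Theorem 3.2.

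**Example 3.1.** Let $K=\mathbb R^3_+$ and $E=\{y\in\mathbb R^3:\sigma(y)>0,\ \max_iy_i>1\}$. Let $f$ be the identity on the triangle $A$ with vertices
$$0,\qquad u=(-1,\tfrac32,-1),\qquad v=(\tfrac32,-1,-1).$$
The points of $[u,v]$ minimize $\sigma$ on $A$, so they are solutions. The origin is a solution because all coordinates of all points of $-A$ are at most $1$.

Any other point has the form $\tau q$, with $q\in[u,v]$ and $0<\tau<1$. Since $q_1+q_2=\frac12$, we may assume by symmetry that $q_1>0$. Then $\tau q-u$ has first coordinate greater than $1$ and coordinate sum $(1-\tau)/2>0$, so it belongs to $E$. Therefore, $S_E(A,f)=\{0\}\cup[u,v]$.

**Remark 3.1.** The proof of Theorem 3.2 shows that all compact problems are solvable exactly when $0\notin\operatorname{conv}E$. For nonconvex $E$, this condition must replace $E\cap(-\operatorname{int}K)=\emptyset$ in the existence statement of [1, Theorem 3.1]. The set $E=\mathbb R^2\setminus(-\mathbb R^2_+)$, with $K=\mathbb R^2_+$, shows the difference.

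## 4. CONTINUITY OF SOLUTION MAPPINGS VIA IMPROVEMENT SETS

We first show that stability forces connectedness.

**Theorem 4.1.** *Let $E$ be an improvement set such that $S_E$ is lower semicontinuous for every linear family. Then, $E$ has the connectedness property. In particular, the solution set of every convex problem is an $R_\delta$-set.*

*Proof.* By Lemma 2.1(c), we may assume that $E=\widehat E$. Suppose that (2.1) fails, and take the family of Lemma 3.2. If $\sigma(x)\le s$, then
$$\theta(f(x,p)-q_1)\ge\theta\Big(\sum_ix_iq_i-q_1\Big)+p(1-s).$$
For a sufficiently large $\bar p$, the right-hand side at $p=\bar p$ is positive for all such $x$. Since $q_1\in f(A,\bar p)$, the set $S_E(\bar p)$ misses $\{\sigma\le s\}$.

Hence the set
$$J:=\{p\in[0,\bar p]:S_E(p)\cap\{\sigma\le s\}\ne\emptyset\}$$
is closed, contains $0$, and does not contain $\bar p$. Let $p^*=\max J$. By Lemma 3.2, $S_E(p^*)$ meets the open set $\{\sigma<s\}$. No set $S_E(p)$ with $p^*<p\le\bar p$ does so, which contradicts lower semicontinuity at $p^*$. □

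The direct converse is false.

**Example 4.1.** Let $E=\operatorname{int}K$, which has the connectedness property by Theorem 5.1 below. For $A=P=[0,1]$ and $f(x,p)=pxk$, we have $S_E(0)=[0,1]$ and $S_E(p)=\{0\}$ for $p>0$. Since $E$ is convex, solid and co-radiant, this also shows that [1, Corollaries 5.2 and 5.3] need an additional hypothesis on the co-radiant set.

For co-radiant sets, the converse becomes true after an arbitrarily small translation.

**Theorem 4.2.** *For an improvement set $E$, the following statements are equivalent:*

(a) *$E$ is co-radiant and has the connectedness property, that is, $E$ is completely co-radiant;*

(b) *for every $k\in\operatorname{int}K$, the mapping $S_{k+E}$ is nonempty-valued and continuous for every parametric problem in which each $f(\cdot,p)$ is naturally arcwise connected $K$-quasiconvex;*

(c) *for some $k\in\operatorname{int}K$ and all $t>0$, the mapping $S_{tk+E}$ is lower semicontinuous for every linear family.*

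*Proof.* (a)⇒(b). The values of $S_{k+E}$ contain those of $S_E$, so they are nonempty by Theorem 3.2. It remains to prove lower semicontinuity. Fix $p_0\in P$, $x\in S_{k+E}(p_0)$ and a neighborhood $N$ of $x$. By (2.3) and the continuity of $G$, it suffices to find $x'\in N$ with $G(x',p_0)<1$.

Write $g=f(\cdot,p_0)$ and $D=\operatorname{cl}\operatorname{conv}g(A)$. As $g(A)\subset D\subset g(A)+K$, we have $G(\cdot,p_0)=\varphi_D\circ g$. Choose $z_1,\dots,z_n\in A$ whose images form a $\frac12$-net of $g(A)$. By Lemma 2.1(b), there are $s\in(0,1)$ and $x_1,\dots,x_n\in N$ such that
$$g(x_i)\le(1-s)g(x)+sg(z_i),\qquad i=1,\dots,n.$$
Lemma 2.3 gives $q\in D$ with $\varphi_D((1-s)g(x)+sq)\le1-s$. Since $q\in g(A)+K$, some $i$ satisfies $g(z_i)\le q+k/2$. For this $i$, we obtain $G(x_i,p_0)\le1-s/2<1$.

(b)⇒(c) is clear.

(c)⇒(a). We first prove that $E$ is co-radiant. Suppose that $u\in E$, $\beta>1$ and $\beta u\notin E$. Then $t:=\max_{0\le\tau\le\beta}\theta(\tau u)$ is positive and is attained at some $\tau^*\in(0,\beta)$. Consider $f(x,p)=x(u+pk)$ on $[0,\beta]\times[0,1]$. We have $G(\beta,0)=t$, whereas
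$$G(x,p)\ge t+\tau^*p>t\qquad\text{for }x\ge\tau^*,\ p>0.$$
By (2.3), $S_{tk+E}$ is not lower semicontinuous at $0$, a contradiction.

Thus $E$ is co-radiant, and so is each $tk+E$ with $t>0$. By Theorems 4.1 and 3.2, these translates are completely co-radiant. They increase to $E$ as $t\downarrow0$, and Lemma 2.2 gives (a). □

**Remark 4.1.** For $E=\operatorname{int}K$, statement (b) is [1, Theorem 4.4] for continuous maps into Banach spaces, without its near subconvexlikeness assumption. Theorem 4.2 identifies all sets that can replace $K$ there. For convex problems and compact $P$, Theorem 3.1 gives more: the maps $p\mapsto r(x,p)$ are continuous selections through every point of the graph of $S_{k+E}$.

## 5. SOME PRACTICAL CASES

We now decide the connectedness property for several classes of improvement sets. For the co-radiant sets among them, Theorem 4.2 then settles the stability of their translates as well.

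**Theorem 5.1.** *If an improvement set satisfies $E+tE\subset E$ for all $t>0$, then it is completely co-radiant. Consequently, all convex improvement sets, and all improvement sets contained in $K$, have the connectedness property.*

*Proof.* We iterate as in Rådström's argument [17]. Let $sQ\subset Q+E$. By compactness, $sQ\subset Q+\varepsilon k+E$ for some $\varepsilon>0$. If $s^jQ\subset Q+\varepsilon k+E$, then
$$s^{j+1}Q\subset sQ+s\varepsilon k+sE\subset Q+\varepsilon k+E.$$
So this inclusion holds for all $j\geq 1$. For $q\in Q$ and large $j$, we have $s^jq\le\varepsilon k$. Hence $\varepsilon k\in Q+\varepsilon k+E$, that is, $0\in Q+E$.

The hypothesis holds when $E\subset K$. If $E$ is convex, then $\widehat E$ is convex and co-radiant, so $\widehat E+t\widehat E=(1+t)\widehat E\subset\widehat E$. □

In the opposite direction, connectedness forces convexity of the cone of improving directions.

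**Theorem 5.2.** *If $E$ has the connectedness property, then $C:=\bigcup_{t>0}tE$ is convex.*

*Proof.* The set $C$ is the increasing union of the sets $t\widehat E$ as $t\downarrow0$. It is completely co-radiant by Lemma 2.2.

If $C$ is not convex, there are $u,v\in C$ whose midpoint is not in $C$. Subtract a small positive multiple of $k$ from both points. Since $C$ is open and $\operatorname{cl}C+\operatorname{int}K\subset C$, we may then assume that the midpoint is not in $\operatorname{cl}C$. Its component $B$ in $[u,v]\setminus C$ is a nondegenerate closed segment containing neither $u$ nor $v$.

By (2.2) with $s=\frac12$, some $b\in B$ satisfies $(2B-b)\cap C=\emptyset$. But $2B-b$ is a segment on the same line that strictly contains $B$. This contradicts the maximality of $B$. □

**Corollary 5.1.**

(a) *Let $C$ be an improvement set with $tC=C$ for all $t>0$, and let $k_0\in K$. Then, $k_0+C$ has the connectedness property if and only if $C$ is convex.*

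(b) *Let $K=\mathbb R^m_+$ and $\varepsilon\in\mathbb R^m_+$. Let $\mathcal W$ be a nonempty family of nonempty subsets of $\{1,\dots,m\}$, closed under supersets. Then, the threshold voting rule*
$$E=\{y\in\mathbb R^m:\{i:y_i>\varepsilon_i\}\in\mathcal W\}$$
*has the connectedness property if and only if $\mathcal W$ consists of all supersets of a single set.*

*Proof.* Since $C$ is open, $\bigcup_{t>0}t(k_0+C)=C$. So (a) follows from Theorems 5.1 and 5.2.

In (b), $E=\varepsilon+C$, where $C$ is the rule with zero thresholds. If $\mathcal W$ has a smallest member, then $C$ is convex. Conversely, let $C$ be convex. For $I\in\mathcal W$, let $y^I\in C$ have coordinates $1$ on $I$ and $-2$ elsewhere. For $I,J\in\mathcal W$, the point $y^I+y^J\in C$ is positive exactly on $I\cap J$. Hence $\mathcal W$ is closed under intersections, and it has a smallest member. □

The rules in (b) are the oligarchies of social choice theory. There they are obtained from transitivity of strict preference [23]; here they are obtained from connectedness.

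The converse of Theorem 5.2 fails in $\mathbb R^3$, since the set in Example 3.1 generates a half-space. In the plane, solvability alone already implies connectedness. The next two proofs use the following observation.

**Remark 5.1.** Let $\ell\in\mathbb Y^*$ be positive on $E$, and let $B$ be a polytope. If $\max_B\ell\le0$, then any maximizer $b$ of $\ell$ on $B$ satisfies $(B-sb)\cap E=\emptyset$. Otherwise, put $B^+:=B\cap\{\ell\ge0\}$. To verify (2.2), it suffices to find $b\in B^+$ with $(B^+-sb)\cap E=\emptyset$, because $\ell<0$ on the rest of $B-sb$.

**Theorem 5.3.** *An improvement set $E\subset\mathbb R^2$ has the connectedness property if and only if $0\notin\operatorname{conv}E$.*

*Proof.* Necessity is part of Theorem 3.2. For sufficiency, choose $\ell$ positive on $E$, and replace $E$ by $\widehat E$. Since $E+K\subset E$, the functional $\ell$ is nonnegative on $K$, so $\ell(k)>0$. Take a nonzero linear functional $\omega$ with $\omega(k)=0$.

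Let $B\cap E=\emptyset$ and $\max_B\ell>0$. If $\omega(b)=0$ for some $b\in B^+$, then $b\in\mathbb R_+k$, and $(B-sb)\cap E=\emptyset$. Otherwise, we may assume that $\omega>0$ on $B^+$. Let $b$ maximize $\ell/\omega$ on $B^+$. Every $z\in B^+$ then has the form $z=\beta b-\gamma k$, with $\beta>0$ and $\gamma\ge0$.

If $\beta\le s$, then $\ell(z-sb)\le0$, so $z-sb\notin E$. If $\beta>s$, then $z-sb\le(1-s/\beta)z$. In that case $z-sb\in E$ would imply $z\in E$ by co-radiance, which is false. Remark 5.1 gives (2.2). □

Finally, we exhibit nonconvex, nontransitive examples in higher dimensions. We use the theorem of Klee [24] and Garkavi [25] in the following form. *Let $W$ be a real normed space with $3\le\dim W<\infty$. Suppose that every finite subset of the closed unit ball lies in a closed ball of radius one centered in its convex hull. Then the norm is induced by an inner product.*

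**Theorem 5.4.** *Let $W$ be a real normed space with $3\le\dim W<\infty$. In $\mathbb Y=W\times\mathbb R$, put*
$$K:=\{(w,t):t\ge\|w\|\},\qquad E:=\{(w,t):t>0,\ t+\|w\|>1\}.$$
*Then, $E$ is a co-radiant improvement set. It has the connectedness property if and only if the norm of $W$ is induced by an inner product.*

*Proof.* The first claim follows from homogeneity and the triangle inequality.

Assume that the norm is induced by an inner product, and use Remark 5.1 with $\ell(w,t)=t$. Let $B\cap E=\emptyset$ and $\max_B\ell>0$. Then $B^+$ is the closure of $B\cap\{t>0\}$, so $t+\|w\|\le1$ on $B^+$. Choose $b=(v,\tau)\in B^+$ with $\|v\|$ minimal. For $(w,t)\in B^+$, we have $\langle w,v\rangle\ge\|v\|^2$, and hence $\|w-sv\|\le\|w\|$. Therefore,
$$t-s\tau+\|w-sv\|\le1,$$
and $(B^+-sb)\cap E=\emptyset$.

Conversely, assume (2.2), and let $V$ be a polytope in the closed unit ball of $W$. For $\tau\in(0,1)$, the polytope $B=(1-\tau)V\times\{\tau\}$ misses $E$. So, for each $s\in(0,1)$, there is $v\in V$ with
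$$(1-s)\tau+(1-\tau)\|w-sv\|\le1\qquad\text{for all }w\in V.$$
Letting $\tau\to0$ and $s\to1$ along a subsequence on which $v$ converges, we obtain $v\in V$ with $\|w-v\|\le1$ for all $w\in V$. The Klee–Garkavi theorem applies. □

**Remark 5.2.** The set $E$ of Theorem 5.4 is neither convex nor transitive. Indeed, for $\|w\|=1$, it contains $(\pm w,\frac14)$ but neither their midpoint nor their sum. The only linear functionals bounded below on $E$ are the nonnegative multiples of $t$, and their infimum is $0$. Hence the scalarized sets $S_\ell$ of [1] contain only minimizers of the last coordinate of $f$. Yet every feasible point is a solution when $f(A)$ has small diameter. Thus linear scalarization does not describe these solution sets.

**Remark 5.3.** Polytopes cannot be replaced by segments in Definition 2.3. For the set of Theorem 5.4, condition (2.2) holds for all segments and every norm. Indeed, if $B^+$ has endpoints $(w_1,t_1)$ and $(w_2,t_2)$, the triangle inequality gives $b=(v,\tau)\in B^+$ with $\|w_i-v\|\le\|w_i\|$ for $i=1,2$. Then $\|w_i-sv\|\le\|w_i\|$, so both endpoints of $B^+-sb$ lie in the convex set $\{t+\|w\|\le1\}$.
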